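# A short proof of the pitchfork bifurcation of spatial and color planforms in a model of primary visual cortex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary solutions of the neural field model of Faugeras, Song and Veltz for space and color in the visual area V1. The model is posed on a square lattice, with balanced connectivity and no external input. Their main result states that, at the gain associated with a nonzero eigenvalue of the connectivity, every axial subgroup yields a locally unique branch of solutions with that symmetry. It also states that the branch is a pitchfork, in the sense that a symmetry exchanges its two halves. We give a short direct proof, valid for every threshold and every axial subgroup. Existence and uniqueness come together from one application of the implicit function theorem. The pitchfork comes from halving the lattice. We use no bifurcation theorem, no computation of the spectrum and no classification of subgroups. We also show that each pitchfork is nondegenerate for all but at most two values of the threshold.

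## 1. Introduction

Neural field equations describe the average activity of a cortical area. Since the work of Ermentrout and Cowan [11], developed in [3], the periodic patterns that bifurcate from their rest state have served as models of visual hallucinations.

Faugeras, Song and Veltz [12] brought hue and saturation into this picture. Their main theoretical result [12, Proposition 17] attaches a pitchfork branch to each axial subgroup of the symmetry group of the model. They compute the spectrum of the connectivity and decompose its eigenspaces into irreducible representations. They then derive a table of axial subgroups from [9], apply the Equivariant Branching Lemma [4, 5, 15] through a Lyapunov–Schmidt reduction, and inspect the normalizers of the subgroups in the table.

In this article we obtain the result from two elementary observations. First, once the stationary equation is written as $M(V,\gamma)V=0$, adding a rank one operator to $M$ turns the search for *all* small nonzero symmetric solutions into a single regular system. Second, the square lattice has a chain of refinements of index two, and this forces some translation to reverse the sign of any axial eigenfunction.

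The plan is the following. Section 2 presents the model and the textbook facts we rely on. Section 3 constructs the branches. Section 4 treats the symmetries and proves the main result, Proposition 4. Section 5, which is not needed for that result, gives the direction of branching and some examples. Section 6 compares the argument with earlier ones.

## 2. The model

A population of neurons is labeled by its position $r\in T^2=\mathbb R^2/\mathbb Z^2$, its squared saturation $\varrho\in[0,1]$ and its hue $\varphi\in\mathbb R/\mathbb Z$. We write
$$\Omega=T^2\times[0,1]\times\mathbb R/\mathbb Z,\qquad dx=\tfrac12\,dr\,d\varrho\,d\varphi .$$
All functions are real valued, and $\langle\cdot,\cdot\rangle$ always denotes the inner product of $\mathbb L^2(\Omega)$. In the absence of input, the membrane potential obeys
$$\frac{dV}{dt}=F(V,\gamma):=-V+W\,\mathrm{Sig}(\gamma V-\varepsilon),\qquad \mathrm{Sig}(x)=\frac1{1+e^{-x}}. \tag{1}$$
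The gain $\gamma$ is the bifurcation parameter. The threshold $\varepsilon\in\mathbb R$ is fixed and arbitrary.

### 2.1. Connectivity kernel

The connectivity operator is
$$WU(r,\varrho,\varphi)=\int_\Omega w_s(r-r')\,e^{-\xi_c|\varrho-\varrho'|}\,w_{c,a}(\varphi-\varphi')\,U(r',\varrho',\varphi')\,dx',\qquad \xi_c>0.$$
In [12], $w_s$ is a difference of radial Gaussians on $[-\frac12,\frac12]^2$, extended periodically. The function $w_{c,a}$ is a difference of exponentials of the distances from $\varphi$ to $0$ and to $\frac12$. We use only the following properties:

- $w_s$ and $w_{c,a}$ are Lipschitz;
- $w_s$ is invariant under the group $D_4$ of the square, and $w_{c,a}$ is even;
- the balance condition $\int_{T^2}w_s=0$ holds.

Thus $W$ is symmetric in $\mathbb L^2(\Omega)$, and
$$WU=0\quad\text{whenever $U$ does not depend on $r$.} \tag{2}$$

### 2.2. The functional space

As in [12] we work in the Sobolev space $\mathcal F=\mathbb W^{m,2}(\Omega)$, $m\ge3$. We take three standard facts for granted [1, 7].

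1. *Sobolev and Rellich.* The space $\mathcal F$ is a Banach algebra continuously embedded in $C(\Omega)$. Each inclusion $\mathbb W^{k+1,2}\subset\mathbb W^{k,2}$ is compact.
2. *Riesz–Schauder.* If $K$ is a compact operator on a Banach space, then $K-\mathrm{Id}$ is Fredholm of index $0$, hence invertible if it is injective. The nonzero spectrum of $K$ consists of isolated eigenvalues of finite multiplicity.
3. *Implicit function theorem.* Let $H(s,u)$ be an analytic map between Banach spaces, with $H(0,u_0)=0$ and $\partial_uH(0,u_0)$ invertible. Then $u_0$ has a neighborhood in which $H(s,\cdot)$ has exactly one zero for each small $s$, and this zero is analytic in $s$.

**Proposition 1.** *For each $k\ge0$, $W$ is bounded from $\mathbb W^{k,2}$ to $\mathbb W^{k+1,2}$. Consequently it is compact on $\mathbb L^2(\Omega)$ and on $\mathcal F$, and its eigenfunctions with nonzero eigenvalue belong to $\mathcal F$.*

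*Proof.* The case $k=0$ holds because the kernel is Lipschitz. Let $C$ be the convolution by $w_sw_{c,a}$ in the variables $(r,\varphi)$, which is bounded on every $\mathbb W^{k,2}$. Since $(\partial_\varrho^2-\xi_c^2)e^{-\xi_c|\varrho|}=-2\xi_c\delta_0$, we have
$$\partial_\varrho^2WU=\xi_c^2\,WU-\xi_c\,CU.$$
We also have $\partial WU=W\partial U$ for $\partial\in\{\partial_{r_1},\partial_{r_2},\partial_\varphi\}$. Every derivative of order $k+1\ge2$ contains one of $\partial_\varrho^2,\partial_{r_1},\partial_{r_2},\partial_\varphi$ as a factor, so the bound follows by induction on $k$. Compactness follows from Rellich's theorem, and the regularity of eigenfunctions from iterating $U=WU/\lambda$. ∎

## 3. Stationary solutions and their branches

We look for zeros of $F$. Define the analytic function $q$ by
$$\mathrm{Sig}(x-\varepsilon)=\mathrm{Sig}(-\varepsilon)+x\,q(x).$$
By (2), $W$ annihilates constants. Therefore
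$$F(V,\gamma)=M(V,\gamma)V,\qquad\text{where}\quad M(V,\gamma)U:=-U+\gamma\,W\big(q(\gamma V)\,U\big). \tag{3}$$
When $\gamma V$ is small, the power series of $q(\gamma V)$ converges in the Banach algebra $\mathcal F$. In that region $M$ is analytic with values in the bounded operators on $\mathcal F$, and $F$ is analytic with values in $\mathcal F$.

From now on $\lambda_n$ is any nonzero eigenvalue of $W$, and
$$\mathcal V=\ker(W-\lambda_n\mathrm{Id}),\qquad \gamma_n=\frac1{\mathrm{Sig}'(-\varepsilon)\,\lambda_n}.$$
Since $q(0)=\mathrm{Sig}'(-\varepsilon)$,
$$dF(0,\gamma)=M(0,\gamma)=-\mathrm{Id}+\frac{\gamma}{\gamma_n}\,\frac{W}{\lambda_n}. \tag{4}$$
In particular $M(0,\gamma_n)$ has kernel $\mathcal V$. Its range is orthogonal to $\mathcal V$ because $W$ is symmetric.

**Proposition 2.** *Let $\mathcal E$ be a closed subalgebra of $\mathcal F$ that contains the constants and is stable under $W$. Assume that $\mathcal V\cap\mathcal E=\mathbb R\zeta$ with $\langle\zeta,\zeta\rangle=1$. Then there are a neighborhood $\mathcal N$ of $(0,\gamma_n)$ in $\mathcal E\times\mathbb R$ and an analytic curve $(V(s),\gamma(s))$, $|s|<\delta$, with*
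$$V(s)=s\zeta+O(s^2),\qquad\langle\zeta,V(s)\rangle=s,\qquad\gamma(0)=\gamma_n,$$
*such that the zeros of $F$ in $\mathcal N$ with $V\ne0$ are exactly the points of the curve with $s\neq0$.*

*Proof.* For small $V\in\mathcal E$, the operator $M(V,\gamma)$ maps $\mathcal E$ to itself. Let $PU=\langle\zeta,U\rangle\zeta$.

Suppose that $U\in\mathcal E$ satisfies $(M(0,\gamma_n)+P)U=0$. Pairing with $\zeta$ gives $\langle\zeta,U\rangle=0$. Hence $U\in\mathcal V\cap\mathcal E=\mathbb R\zeta$, and so $U=0$. By Riesz–Schauder, $M(0,\gamma_n)+P$ is invertible on $\mathcal E$. Thus
$$y(V,\gamma):=\big(M(V,\gamma)+P\big)^{-1}\zeta$$
is defined and analytic near $(0,\gamma_n)$. By (4), $y(0,\gamma)=(\gamma_n/\gamma)\,\zeta$.

Adding $PV$ to both sides of $M(V,\gamma)V=0$ shows that, near $(0,\gamma_n)$,
$$F(V,\gamma)=0\iff V=\langle\zeta,V\rangle\,y(V,\gamma).$$
So $(V,\gamma)$ is a zero with $V\neq0$ if and only if, for some $s\ne0$,
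$$V-s\,y(V,\gamma)=0,\qquad\langle\zeta,y(V,\gamma)\rangle-1=0. \tag{5}$$
Note that (5) forces $s=\langle\zeta,V\rangle$.

For $s=0$ the point $(0,\gamma_n)$ solves (5). The Jacobian with respect to $(V,\gamma)$ at this point is the invertible operator
$$\begin{pmatrix}\mathrm{Id}&0\\ *&-1/\gamma_n\end{pmatrix}.$$
The implicit function theorem gives a neighborhood of $(0,\gamma_n)$ in which (5) has a unique solution $(V(s),\gamma(s))$ for each $|s|<\delta$, analytic in $s$. We take for $\mathcal N$ the part of this neighborhood where $|\langle\zeta,V\rangle|<\delta$. Finally, $V(s)=s\,y(V(s),\gamma(s))=s\zeta+O(s^2)$. ∎

## 4. Symmetries of the model and pitchfork bifurcations

The group $\mathcal G=(D_4\ltimes T^2)\times O(2)$ consists of the maps
$$g:(r,\varrho,\varphi)\mapsto(\kappa r+a,\ \varrho,\ \pm\varphi+b),\qquad\kappa\in D_4,\ a\in T^2,\ b\in\mathbb R/\mathbb Z.$$
It acts on functions by $g\cdot V=V\circ g^{-1}$. This action is orthogonal in $\mathbb L^2(\Omega)$, is bounded on $\mathcal F$, and respects products. It commutes with $W$ because it preserves the kernel and the measure. Hence $F$ is $\mathcal G$-equivariant and $\mathcal V$ is $\mathcal G$-invariant. If $T_t$ denotes the spatial translation by $t$, then
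$$g\,T_t=T_{\kappa t}\,g. \tag{6}$$

A subgroup $\Sigma$ is *axial* if it is the isotropy subgroup $\{g:g\cdot\zeta=\zeta\}$ of some $\zeta\in\mathcal V$, and the space $\mathrm{Fix}_{\mathcal V}(\Sigma)$ of $\Sigma$-invariant elements of $\mathcal V$ is a line. By (2) we have $\mathrm{Fix}_{\mathcal V}(\mathcal G)=\{0\}$, so $\zeta\ne0$. Thus $\zeta$ spans this line, and we normalize it by $\langle\zeta,\zeta\rangle=1$.

**Proposition 3.** *If $\Sigma$ is axial, there is a translation $T_t$ such that $T_t\cdot\zeta=-\zeta$.*

*Proof.* Consider the lattices
$$\mathcal L_0=\mathbb Z^2,\qquad\mathcal L_1=\mathbb Z^2\cup\big((\tfrac12,\tfrac12)+\mathbb Z^2\big),\qquad\mathcal L_{j+2}=\tfrac12\mathcal L_j .$$
Each is $D_4$-invariant and has index two in the next, and their union is dense in $\mathbb R^2$. The function $\zeta$ is continuous, and by (2) it depends on $r$. So there is a first $j\ge1$ for which $\zeta$ is not $\mathcal L_j$-periodic. Choose $t\in\mathcal L_j$ with $T_t\cdot\zeta\ne\zeta$.

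For $\kappa\in D_4$, both $t$ and $\kappa t$ lie in $\mathcal L_j\setminus\mathcal L_{j-1}$, which is a single coset of $\mathcal L_{j-1}$. Their difference is therefore a period of $\zeta$. By (6), every $g\in\Sigma$ satisfies
$$g\cdot(T_t\cdot\zeta)=T_{\kappa t}\cdot\zeta=T_t\cdot\zeta .$$
Thus $T_t\cdot\zeta$ is a unit vector of $\mathrm{Fix}_{\mathcal V}(\Sigma)=\mathbb R\zeta$ other than $\zeta$. It must be $-\zeta$. ∎

We can now prove the result of Faugeras, Song and Veltz.

**Proposition 4** (main result). *Let $\varepsilon\in\mathbb R$ and let $\lambda_n$ be a nonzero eigenvalue of $W$.*

*(i) The map $F$, with values in $\mathcal F$, satisfies the assumptions of the Equivariant Branching Lemma at $(0,\gamma_n)$. Namely, it is $\mathcal G$-equivariant, analytic near that point, and $F(0,\gamma)=0$. The operator $dF(0,\gamma_n)$ is Fredholm of index $0$. It has $0$ as an isolated semisimple eigenvalue of finite multiplicity, and this eigenvalue moves with nonzero speed in $\gamma$.*

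*(ii) For every axial subgroup $\Sigma$, the nonzero $\Sigma$-invariant solutions of $F(V,\gamma)=0$ near $(0,\gamma_n)$ are exactly the points with $s\ne0$ of an analytic curve $(V(s),\gamma(s))$, $|s|<\delta$, where $V(s)=s\zeta+O(s^2)$ and $\gamma(0)=\gamma_n$. For $s\ne0$ the isotropy subgroup of $V(s)$ is exactly $\Sigma$.*

*(iii) This branch is a pitchfork: there is a translation $T_t$ in the normalizer of $\Sigma$ such that*
$$\gamma(-s)=\gamma(s),\qquad V(-s)=T_t\cdot V(s).$$

*Proof.* (i) Equivariance was noted above. Analyticity and $F(0,\gamma)=0$ come from (3). By (4), Proposition 1 and Riesz–Schauder, $dF(0,\gamma_n)$ is Fredholm of index $0$, and its eigenvalue $0$ is isolated and of finite multiplicity. It is semisimple because the kernel and the range are orthogonal. On $\mathcal V$ we have $dF(0,\gamma)=(\gamma/\gamma_n-1)\mathrm{Id}$, so the speed is $1/\gamma_n$.

(ii) Apply Proposition 2 to the algebra $\mathcal E$ of $\Sigma$-invariant elements of $\mathcal F$. It remains to identify the isotropy subgroup. The orthogonal projection onto $\mathcal V$ commutes with $\mathcal G$. It therefore sends $V(s)$ into $\mathbb R\zeta$, hence to $s\zeta$. If $s\neq0$ and $g$ fixes $V(s)$, then $g$ fixes $\zeta$, that is, $g\in\Sigma$.

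(iii) Take $T_t$ from Proposition 3. The group $T_t\Sigma T_t^{-1}$ is the isotropy subgroup of $-\zeta$, which is $\Sigma$. So $T_t$ normalizes $\Sigma$ and preserves $\mathcal E$. For small $s\ne0$, the point $(T_t\cdot V(s),\gamma(s))$ is then a zero of $F$ in $\mathcal N$, and
$$\langle\zeta,T_t\cdot V(s)\rangle=\langle T_t^{-1}\cdot\zeta,V(s)\rangle=-s.$$
By Proposition 2 this point is $(V(-s),\gamma(-s))$. The identity extends to all $|s|<\delta$ by analyticity. ∎

**Remark.** In [12] the target space of $F$ is written as $\mathbb L^2(\Omega)$. This does not change the set of solutions. The Fredholm property, however, has to be read with target $\mathcal F$, because the inclusion $\mathcal F\subset\mathbb L^2(\Omega)$ is compact.

## 5. Criticality and examples of planforms

### 5.1. Direction of the branches

The word "pitchfork" in Proposition 4 has the meaning used in the proof in [12]: an element of the normalizer acts as $-1$ on the critical line. One cannot also ask that $\gamma''(0)\neq0$ for every threshold, since the computations in [12, Section 7] show the criticality changing with $\varepsilon$. The exceptional thresholds are nevertheless easy to control.

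Keep the notation of the proof of Proposition 4. Proposition 3 gives $\langle\zeta,\zeta^2\rangle=0$. Hence
$$z=-\lambda_n^{-1}\big(M(0,\gamma_n)+P\big)^{-1}W(\zeta^2)$$
is the unique element of $\mathcal E$ with $(\lambda_n-W)z=W(\zeta^2)$ and $\langle\zeta,z\rangle=0$. The numbers
$$A=\langle\zeta^2,\zeta^2\rangle>0,\qquad B=\langle\zeta^2,z\rangle$$
do not depend on $\varepsilon$.

**Proposition 5.** *With $\theta=\tanh(\varepsilon/2)$, the branch of Proposition 4 satisfies*
$$\gamma(s)=\gamma_n+\frac{\gamma_n^3}{12}\big(A-(3A+6B)\,\theta^2\big)s^2+O(s^4).$$
*For given $\lambda_n$ and $\Sigma$, it follows that $\gamma''(0)\ne0$ except for at most two values of $\varepsilon$, which are opposite and nonzero.*

*Proof.* The identity $\mathrm{Sig}'=\mathrm{Sig}\,(1-\mathrm{Sig})$ gives
$$q(x)=\mathrm{Sig}'(-\varepsilon)\Big(1+\frac\theta2x+\frac{3\theta^2-1}{12}x^2+O(x^3)\Big).$$
Along the branch, the equation $F=0$ therefore reads
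$$\frac{\gamma_n}{\gamma}\lambda_nV=W\Big(V+\frac\theta2\gamma V^2+\frac{3\theta^2-1}{12}\gamma^2V^3\Big)+O(s^4).$$
Since $\gamma$ is even and $\langle\zeta,V\rangle=s$, the terms of order $s^2$ give $V=s\zeta+\frac\theta2\gamma_ns^2z+O(s^3)$. Pairing the equation with $\zeta$ and dividing by $\lambda_ns$, we obtain
$$\frac{\gamma_n}{\gamma}=1+\gamma_n^2\Big(\frac{\theta^2}2B+\frac{3\theta^2-1}{12}A\Big)s^2+O(s^3).$$
Inverting, and using again that $\gamma$ is even, gives the expansion. As $A>0$, its $s^2$ coefficient vanishes for at most one value of $\theta^2$, and not for $\theta=0$. ∎

### 5.2. Examples

Suppose that $\mathcal V$ is spanned by the real and imaginary parts of $h(\varrho)e^{2\pi i(\pm r_j+p\varphi)}$, $j=1,2$, for a radial eigenfunction $h$ and a hue frequency $p\ge1$. The stripes and spots of [12] are
$$h(\varrho)\cos2\pi r_1\,\cos2\pi p\varphi,\qquad h(\varrho)\,(\cos2\pi r_1+\cos2\pi r_2)\cos2\pi p\varphi .$$
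For both, the construction in Proposition 3 gives $t=(\frac12,\frac12)$.

Proposition 4 also covers planforms that are not listed in [12], such as $h(\varrho)\cos2\pi(r_1+p\varphi)$, whose preferred hue turns as one moves across the cortex. Its isotropy subgroup is axial. Indeed, its multiples are the only elements of $\mathcal V$ that are fixed by the translations in $r_2$, by the maps $(r_1,\varphi)\mapsto(r_1+pb,\varphi-b)$, and by $(r,\varphi)\mapsto(-r,-\varphi)$.

## 6. Conclusion

We have derived the branching result of [12] from the implicit function theorem, standard linear analysis and one property of the square lattice.

The closest work is [12] itself. Its proof checks the crossing condition for $\varepsilon=0$ and the pitchfork for the tabulated subgroups. For the latter it uses the color rotation $\varphi\mapsto\varphi+\frac12$. That rotation acts on hue frequency $p$ as $(-1)^p$, so it reverses the sign only for odd $p$. The argument given here has none of these restrictions, and it allows $\mathcal V$ to be reducible.

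On the analytic side, the restriction to a fixed point space is the idea of Vanderbauwhede and Cicogna [5, 15]. The conclusion of Proposition 2 is an instance of the theorem of Crandall and Rabinowitz [6], which requires less smoothness than we use. Their proof applies the implicit function theorem to a rescaled equation, and then needs a separate a priori estimate to show that no small solution has been missed. The other usual proof performs a Lyapunov–Schmidt reduction, divides the reduced equation by the amplitude, and applies the implicit function theorem a second time. Recent treatments of symmetry breaking [2, 13] rely on these two routes. Because system (5) is *equivalent* to the local problem for nonzero solutions in $\mathcal E$, we need neither the estimate nor the second application. The devices leading to (5) are classical: the factorization (3) is of Hadamard type, and the rank one correction is Schmidt's lemma [14].

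On the algebraic side, it is well known that translations remove the even terms from the amplitude equations on the square lattice. Dionne and Golubitsky [8] and Dionne, Silber and Skeldon [10] study this lattice in Fourier coordinates, for the translation free irreducible representations, on which the shift by $(\frac12,\frac12)$ acts as $-\mathrm{Id}$. Proposition 3 is a coordinate free form of that mechanism. It finds the translation from the axial property alone, which is why the spectrum, the representations and the list of subgroups never enter the proof.

## References

[1] R. A. Adams, J. J. F. Fournier, *Sobolev Spaces*, 2nd ed., Academic Press, 2003.

[2] M. Breden, E. Sander, T. Wanner, "Validation of symmetry induced bifurcation points in nonlinear diffusion problems", arXiv:2609.38629 (2026).

[3] P. C. Bressloff, J. D. Cowan, M. Golubitsky, P. J. Thomas, M. C. Wiener, "Geometric visual hallucinations, Euclidean symmetry and the functional architecture of striate cortex", *Phil. Trans. R. Soc. Lond. B* **356** (2001), 299–330.

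[4] P. Chossat, R. Lauterbach, *Methods in Equivariant Bifurcations and Dynamical Systems*, World Scientific, 2000.

[5] G. Cicogna, "Symmetry breakdown from bifurcation", *Lett. Nuovo Cimento* **31** (1981), 600–602.

[6] M. G. Crandall, P. H. Rabinowitz, "Bifurcation from simple eigenvalues", *J. Funct. Anal.* **8** (1971), 321–340.

[7] K. Deimling, *Nonlinear Functional Analysis*, Springer, 1985.

[8] B. Dionne, M. Golubitsky, "Planforms in two and three dimensions", *Z. Angew. Math. Phys.* **43** (1992), 36–62.

[9] B. Dionne, M. Golubitsky, M. Silber, I. Stewart, "Time-periodic spatially periodic planforms in Euclidean equivariant partial differential equations", *Phil. Trans. R. Soc. Lond. A* **352** (1995), 125–168.

[10] B. Dionne, M. Silber, A. C. Skeldon, "Stability results for steady, spatially periodic planforms", *Nonlinearity* **10** (1997), 321–353.

[11] G. B. Ermentrout, J. D. Cowan, "A mathematical theory of visual hallucination patterns", *Biol. Cybern.* **34** (1979), 137–150.

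[12] O. D. Faugeras, A. Song, R. Veltz, "Spatial and color hallucinations in a mathematical model of primary visual cortex", *C. R. Math.* **360** (2022), 59–87. Our numbering and comments refer to arXiv:2110.10040.

[13] D. Garrisi, A. Portaluri, L. Wu, "Fixed-space indices and symmetry breaking in variational problems", arXiv:2611.19490 (2026).

[14] M. M. Vainberg, V. A. Trenogin, *Theory of Branching of Solutions of Non-linear Equations*, Noordhoff, 1974.

[15] A. Vanderbauwhede, *Local Bifurcation and Symmetry*, Pitman, 1982.
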